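# Incentivized Bandit Learning with Delayed Feedback and Self-Reinforcing Preferences: A Correction and a Short Proof

Claude

*Autonomous unpublished manuscript*

## Abstract

Zhou, Liu, Dong and Sun (2022) study a bandit model in which a platform pays to influence its users, feedback is delayed, and past rewards reinforce user preferences. Their main theorem states that the policy UCB-FDF has $O(\log T)$ regret and payment. We show that the regret bound is false, so the theorem cannot be proved as printed: for every $\eta>0$, there is a fixed instance without delays on which the regret exceeds $T^{1-\eta}$ for all large $T$. We then make one change to the policy, which is to resume payment whenever the selected arm loses its dominance. Under the original hypotheses, the changed policy has logarithmic regret and payment, with an additive penalty for delay. The proof is short and needs no continuous-time embedding or monopoly theorem. Our constant depends on the feedback function, and we show that this is unavoidable. For the unchanged policy and large $T$, we also prove the printed payment bound, and the printed regret bound over the paid rounds.

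## 1 Introduction

A recommender platform learns about a product only when customers choose it. Coupons can influence that choice, but reviews arrive late, and products with many good reviews attract further customers. Zhou et al. (2022) combine these effects in a multi-armed bandit model. Their policy, UCB-FDF, pays for exploration until one arm remains. It then pays for that arm until it is *dominant*, meaning that it holds at least half of the rewards, and never pays again.

The analysis rests on the expectation that a dominant arm goes on to monopolize the users. However, payment stops when there are only $O(\log T)$ rewards. At that scale a rival can take over with probability $T^{-\eta}$, and a takeover costs linear regret. This raises three questions:

(1) Does UCB-FDF have the stated regret?

(2) If not, does a small change restore logarithmic regret and payment, with a simple proof?

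(3) Which of the printed bounds remain valid?

Our answers are as follows.

- **The theorem is false as printed.** UCB-FDF can have nearly linear regret (Theorem 7). Moreover, no change made after the exploration phase can recover both printed constants (Theorem 6).
- **Resuming payment restores the rates.** The changed policy has logarithmic regret and payment for arm-independent and arm-dependent delays (Lemma 1, Theorems 3 and 4). One exponential-moment bound and one telescoping sum handle reinforcement, incentives and delay together.
- **The paid phases satisfy the printed bounds.** For every fixed instance and all large $T$, this holds for the unchanged policy with the printed constants (Theorem 5).

Section 2 discusses earlier work and Section 3 fixes the model. Section 4 states the positive results and Section 5 the counterexamples. Appendix A contains the whole proof of the corrected theorem. Appendices B and C prove the remaining results.

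## 2 Related Work

**1) Bandits with Self-Reinforcing Preferences:** Shah et al. (2018) studied bandits whose users are influenced by past rewards. Zhou et al. (2021) added incentives and introduced the three-phase design that UCB-FDF inherits. Their analysis uses an exponential embedding, a monopoly theorem, and a bound on the probability that weaker arms regain ground. Zhou et al. (2022) describe the same route from dominance to monopoly. Their appendix was not available to us, so our counterexamples address their statements directly. We know of no later proof or correction.

**2) Bandits with Delayed Feedback:** The exploration phase is a form of successive elimination (Even-Dar et al., 2006), which Lancewicki et al. (2021) analyze under delays. From Joulani et al. (2013) we take the ideas of listing rewards in order of delivery and of charging extra pulls to the largest number of outstanding feedbacks. Our Lemma 2 is a variant of their bound on that number.

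**3) Urns with Feedback:** The exponential embedding is due to Rubin (see Davis, 1990). Oliveira and Spencer (2005) show that the probability of a comeback from a fixed minority share is exponential in the number of balls. Jiang et al. (2016) study colors of unequal fitness and compare their competition with a biased random walk. Weighting each increment by the reciprocal of its reinforcement is a standard martingale device (Limic and Tarrès, 2007; Tarrès, 2011). We use it with capped weights, so that one inequality covers both small counts, where payment protects the best arm, and large counts, where reinforcement does.

## 3 System Model

There are $K\ge2$ arms and $T\ge2$ rounds. In round $t$ a user pulls arm $I_t$, which generates an independent Bernoulli reward $X_t$ with mean $\mu_{I_t}>0$. Arm 1 is the unique best arm, and the others are its *rivals*. Put
$$\Delta_a=\mu_1-\mu_a,\quad \Delta_{\min}=\min_{a\ne1}\Delta_a,\quad \Delta^*=\max_a\Delta_a,\quad H=\sum_{a\ne1}\Delta_a^{-2},\quad L=\ln T.$$

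### 3.1 Delay Modeling

The reward $X_t$ is delivered at the end of round $t+\tau_{I_t,t}$. The delays $\tau_{a,t}$ are nonnegative integers, independent of the rewards and of the users' randomization. At the end of round $t$, arm $a$ has been pulled $T_a(t)$ times. Of these pulls, $T'_a(t)$ have reported and $D_a(t)=T_a(t)-T'_a(t)$ are outstanding. Let $D(t)=\sum_aD_a(t)$ and $D^*=\max_{t\le T}D(t)$.

Write $\xi_a(t)=X_t\mathbf 1\{I_t=a\}$. Let $G_a(t)=\sum_{s\le t}\xi_a(s)$ be the reward that arm $a$ has *generated*, and $S_a(t)$ the part that has been *delivered*. Then
$$S_a(t)\le G_a(t)\le S_a(t)+D_a(t).\tag{1}$$

### 3.2 Preference and Incentive Modeling

In an unpaid round, the user chooses arm $a$ with probability
$$p_a(t)=\frac{f(S_a(t-1)+\theta_a)}{\sum_i f(S_i(t-1)+\theta_i)},$$
where $f$ is positive and increasing and each $\theta_a>0$.

The platform may instead pay $b$ to promote one arm. With probability $g(b,t)/(1+g(b,t))$ the user is then *compliant* and pulls that arm. Otherwise the user is *free* and chooses according to $p(t)$. This is equation (2) of Zhou et al. (2022). We write $\hat p(t)$ for the resulting distribution in any round, paid or not. We set $g=\inf_tg(b,t)$, which is their $g(b,1)$ when the impact does not decrease with time.

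### 3.3 Regret Modeling

The total payment $B_T$ is $b$ times the number of paid rounds. The regret is $\mathbb E[R_T]=\mu_1T-\sum_a\mathbb E[S_a(T)]$.

Let $\mathbb E_t$ condition on the platform's decision in round $t$ and on everything before it, including undelivered rewards. Then $\mathbb E_t[\xi_a(t)]=\mu_a\hat p_a(t)$. Hence, for every stopping time $\sigma\le T$,
$$\mathbb E[G_a(\sigma)]=\mu_a\mathbb E[T_a(\sigma)].\tag{2}$$
Together with (1), this gives
$$\mathbb E[R_T]\le\sum_a\Delta_a\mathbb E[T_a(T)]+\mathbb E[D^*],\tag{3}$$
with equality when there is no delay.

## 4 Policy Design and Performance Analysis

Let $\hat\mu_{a,j}$ be the mean of the first $j$ delivered rewards of arm $a$, and let $c_j=\sqrt{L/(2j)}$. The *interval* of arm $a$ at time $t$ has endpoints $\hat\mu_{a,j}\pm c_j$, where $j=T'_a(t)$. Arm $i$ is *dominant* at time $t$ if
$$S_i(t)\ge\sum_{a\ne i}\big(S_a(t)+D_a(t)\big).\tag{4}$$

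**Algorithm 1** (UCB-FDF and its resuming version). All arms start active. Ties are broken arbitrarily.

1. **Exploration.** Before each round, provided every arm has reported at least once, remove each active arm whose upper endpoint is at most the lower endpoint of another active arm. If several arms remain, pay for an active arm with the fewest reports. Otherwise end the phase and call the remaining arm $\hat a$. Let $t_1\le T$ be the length of this phase.
2. **Continuation.**
   - *UCB-FDF:* Pay for $\hat a$ until it is first dominant, and never pay again. Let $t_2\le T$ be the last paid round.
   - *Resuming UCB-FDF:* In each round $t>t_1$, pay for $\hat a$ exactly when it is not dominant at time $t-1$.

Lemma 1 of Zhou et al. (2022) asserts that if $g>1$ and $f(x)=\Theta(x^\alpha)$ with $\alpha>1$, then UCB-FDF satisfies
$$\mathbb E[R_T]\le\sum_{a\ne1}\frac{8L}{\Delta_a}+\frac{8\Delta^*HL}{g-1}+\frac{g\Delta^*}{g-1}\big(\mathbb E[D^*]+4K\big),\tag{P1}$$
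$$\mathbb E[B_T]\le b\,\frac{2g+1}{g-1}\Big(\frac{8L}{\Delta_{\min}^2}+8HL+\mathbb E[D^*]+4K\Big).\tag{P2}$$
Their Theorems 3 and 5 replace $\mathbb E[D^*]$ by expressions that are $O(\log T)$, independent of $f$, and nonnegative for $T\ge K$. Our Theorems 5–7 therefore apply to those versions too. The corrected statement is the following.

**Lemma 1 (Resuming UCB-FDF).** *Suppose that $g\ge1$ and $f(x)=\Theta(x^\alpha)$ with $\alpha>1$. There is a constant $C$, depending only on the means, the biases and $f$, such that for all $T\ge2$ the resuming policy satisfies*
$$\mathbb E[R_T]\le C\big(\ln T+\mathbb E[D^*]\big),\qquad \mathbb E[B_T]\le bC\big(\ln T+\mathbb E[D^*]\big).$$

Explicit bounds are given in (6), (9) and (10).

**Remark 1.** The resuming policy has no new parameter. Like UCB-FDF, it does not know $f$, the biases, the incentive impact or the delay distributions.

**Remark 2.** The two policies coincide unless dominance is lost after time $t_2$. The regret of UCB-FDF is therefore at most the bound of Lemma 1 plus $T\cdot\mathbb P(\text{dominance is lost})$. Theorem 7 shows that the last term cannot be dropped.

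### 4.1 Arm-Independent Delay

One estimate serves both delay settings.

**Lemma 2.** *Suppose that the vectors $(\tau_{a,t})_a$ are i.i.d. over $t$, with $d=\mathbb E[\max_a\tau_{a,1}]<\infty$. Then, for every $\lambda>0$,*
$$\mathbb E[D^*]\le\frac{L+(e^\lambda-1)d}{\lambda}.$$
*In particular, $\mathbb E[D^*]\le\min\{L+2d,\ (\sqrt L+\sqrt d)^2\}$, and $\mathbb E[D^*]=o(L)$ as $T\to\infty$.*

When $\tau_{a,t}=\tau_t$ for all arms, we have $d=\mathbb E[\tau_1]$, and Lemmas 1 and 2 give the first main result.

**Theorem 3 (Arm-Independent Delay).** *Assume the hypotheses of Lemma 1 and i.i.d. delays with finite mean. For the resuming policy, both $\mathbb E[R_T]$ and $\mathbb E[B_T]/b$ are at most*
$$C\Big(2\ln T+\sqrt{4\mathbb E[\tau_1]\ln T}+\mathbb E[\tau_1]\Big).$$

### 4.2 Arm-Dependent Delay

When each arm has its own delay distribution, we use $d\le\sum_a\mathbb E[\tau_{a,1}]$ instead.

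**Theorem 4 (Arm-Dependent Delay).** *Assume the hypotheses of Lemmas 1 and 2. For the resuming policy, both $\mathbb E[R_T]$ and $\mathbb E[B_T]/b$ are at most*
$$2C\Big(\ln T+\sum_a\mathbb E[\tau_{a,1}]\Big).$$

### 4.3 The Paid Phases of the Original Policy

**Theorem 5 (Printed Constants).** *Fix an instance with $g>1$ and delays as in Lemma 2. For all sufficiently large $T$, the unchanged policy UCB-FDF satisfies (P2), and $\mathbb E[\sum_{t\le t_2}\Delta_{I_t}]$ is at most the right side of (P1).*

**Remark 3.** The restriction to large $T$ is needed. Take $K=10$, $g(b,t)\equiv2$, all delays equal to $\ell$, and $T=10\ell$, and break ties by index. As $\theta_1\to\infty$, all free users choose arm 1 with probability tending to one. Each arm $a\ge2$ is then first pulled only after arm $a-1$ has reported, so exploration fills the horizon. The expected payment tends to $10b\ell$, whereas (P2) allows $5b\ell+O(\log\ell)$.

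## 5 Counterexamples

Both counterexamples have no delay, $g(b,t)\equiv2$, and $f(x)=x^\alpha$ for $x\ge1$. They satisfy all hypotheses of the printed theorem, and neither depends on $T$.

**Theorem 6 (The Constants Must Depend on $f$).** *Let $K=2$, $(\mu_1,\mu_2)=(1,1/3)$, $\theta_1=\theta_2=1$ and $\alpha>1$. Every policy that begins with the exploration phase of Algorithm 1 satisfies*
$$\liminf_{T\to\infty}\frac{\mathbb E[R_T]+\mathbb E[B_T]/b}{\ln T}\ge\frac1{48(\alpha-1)}.$$

The right sides of (P1) and (P2) do not involve $\alpha$. For $\alpha$ close to 1, no such policy can therefore satisfy both. For UCB-FDF itself, the growth rate also fails.

**Theorem 7 (Nearly Linear Regret).** *For every $\eta>0$, there is an instance with $\alpha>1$ on which UCB-FDF has $\mathbb E[R_T]\ge T^{1-\eta}$ for all sufficiently large $T$.*

In this instance, one rival collects all the free users while the platform explores many poor arms. The platform then brings the best arm exactly level with that rival and stops paying. We have not tried to minimize $K$ or $\alpha$.

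## 6 Conclusion

Reaching dominance once does not ensure logarithmic regret, so the main theorem of Zhou et al. (2022) needs correction. Restoring dominance whenever it is lost does ensure logarithmic regret and payment, with an additive delay penalty, under the same hypotheses. The constant must depend on the feedback function. We do not claim that our dependence on it, or on the gaps, is optimal.

## Appendix A: Proof of the Corrected Theorem

### A.1 Exploration

No decision depends on an undelivered reward, so the law of the process is unchanged if each reward is drawn at delivery. Each arm's delivered rewards therefore form an initial segment of an i.i.d. sequence. We use Hoeffding's (1963) inequality in maximal form: for $x\ge0$ and either sign,
$$\mathbb P\big(\exists j\ge n:\ \pm(\hat\mu_{a,j}-\mu_a)\ge x\big)\le e^{-2nx^2}.\tag{5}$$
This is the maximal inequality for the nonnegative supermartingale $\exp(\pm4xj(\hat\mu_{a,j}-\mu_a)-2x^2j)$.

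**Lemma 8.** *Let $\mathcal S$ be the event that arm 1 is never removed. Then $\mathbb P(\mathcal S^c)\le4H/T$, and*
$$\mathbb E[t_1]\le\frac{g+1}{g}\Big(4H(\sqrt L+2)^2+K(\mathbb E[D^*]+1)\Big).\tag{6}$$
*On $\mathcal S$, each rival $a$ receives at most $n_a+D^*+1$ compliant pulls, where $n_a$ is a random variable with $\mathbb E[n_a]\le(2L+4\sqrt{\pi L}+4)/\Delta_a^2$.*

*Proof.* Let $\nu_a=(\mu_1+\mu_a)/2$. If rival $a$ causes the removal of arm 1, then for some $j$ either $\hat\mu_{1,j}+c_j\le\nu_a$ or $\hat\mu_{a,j}-c_j\ge\nu_a$. By (5), this has probability at most
$$2\sum_{j\ge1}e^{-2j(c_j+\Delta_a/2)^2}\le\frac2T\sum_{j\ge1}e^{-j\Delta_a^2/2}\le\frac4{T\Delta_a^2}.$$
Summing over $a$ gives the first claim.

Let $n_a$ be the largest $j$ with $\hat\mu_{a,j}+c_j>\nu_a$ or $\hat\mu_{1,j}-c_j<\nu_a$, or $0$ if there is none. For $n\ge2L/\Delta_a^2$, apply (5) with $x=\Delta_a/2-c_n$. This gives $\mathbb P(n_a\ge n)\le2e^{-z^2}$, where $z=\Delta_a\sqrt{n/2}-\sqrt L$. Hence
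$$\mathbb E[n_a]\le\frac{2L}{\Delta_a^2}+\int_0^\infty2e^{-z^2}\,\frac{4(z+\sqrt L)}{\Delta_a^2}\,dz=\frac{2L+4\sqrt{\pi L}+4}{\Delta_a^2}.$$

On $\mathcal S$, rival $a$ cannot survive a removal step at which both it and arm 1 have more than $n_a$ reports. Put $n_1=\sum_{a\ne1}n_a$. Exploration pays for an active arm with the fewest reports, so it pays for arm $i$ only while $T'_i\le n_i$, and thus only while $T_i\le n_i+D^*$. Arm $i$ therefore receives at most $n_i+D^*+1$ compliant pulls during exploration. Rivals receive none afterwards.

Each exploration round is compliant with conditional probability at least $g/(g+1)$, so
$$\frac g{g+1}\mathbb E[t_1]\le2\sum_{a\ne1}\mathbb E[n_a]+K(\mathbb E[D^*]+1)+T\,\mathbb P(\mathcal S^c).$$
This implies (6). ∎

### A.2 After Exploration

Set
$$\varepsilon=\frac{\Delta_{\min}}{2\mu_1},\qquad \bar\theta=\lceil\max_i\theta_i\rceil,\qquad \kappa=\sup_{j,k\in\{1,2,\dots\}}\frac{f(j)/j^\alpha}{f(k)/k^\alpha},\qquad \Gamma=\alpha\Big(\frac{2\kappa^2}{\varepsilon}\Big)^{\alpha/(\alpha-1)}.$$
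Here $1\le\kappa<\infty$, because $f$ is positive and $f(x)=\Theta(x^\alpha)$.

**Lemma 9.** *Fix a rival $a$ and run the resuming policy. On $\mathcal S$, outside an event of probability at most $1/T$,*
$$G_a(T)\le\Gamma h,\qquad\text{where } h=G_a(t_1)+1+\bar\theta+D^*+6L/\varepsilon.$$

*Proof.* **Step 1: An exponential-moment bound.** For an integer $m\ge1$, define
$$u(x)=\frac{f(m)}{f(\max\{x,m\})},\qquad w_i(t)=u\big(S_i(t-1)+\theta_i\big).$$
The function $u$ is nonincreasing, with values in $(0,1]$. Call round $t$ *safe* if $\hat p_a(t)w_a(t)\le\hat p_1(t)w_1(t)$. This is determined before the user chooses. Let
$$Z_t=\big(w_a(t)\xi_a(t)-(1-\varepsilon)w_1(t)\xi_1(t)\big)\,\mathbf 1\{t\text{ is safe}\}.$$

In a safe round put $v=\mu_1\hat p_1(t)w_1(t)$. Since $\mu_a\le(1-2\varepsilon)\mu_1$, we have $\mathbb E_t[Z_t]\le-\varepsilon v$ and $\mathbb E_t[Z_t^2]\le2v$. The inequality $e^x\le1+x+x^2$ for $|x|\le1$ gives $\mathbb E_t[e^{\varepsilon Z_t/2}]\le1$, which also holds in unsafe rounds. By Markov's inequality,
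$$\sum_{t=s+1}^TZ_t\le6L/\varepsilon\tag{7}$$
fails with probability at most $T^{-3}$ for each fixed $m$ and $s<T$. With probability at least $1-1/T$, it therefore holds for all $1\le m\le T$ and $0\le s\le T$.

Fix such an outcome in $\mathcal S$, and choose
$$m=\lceil2\kappa(\alpha-1)h/\varepsilon\rceil\le2\kappa\alpha h/\varepsilon\le\Gamma h.$$
Let $n=G_a(T)$. We may assume $n>m$, since otherwise we are done. Then $m<T$, so (7) applies.

**Step 2: The last unsafe round.** A round $t>t_1$ is safe in each of two cases.

- *Suppose $S_1(t-1)+\theta_1\ge m$.* We have $f(x)u(x)=\min\{f(x),f(m)\}$, so $p_aw_a\le p_1w_1$. Paying for arm 1 preserves this inequality.
- *Suppose $S_1(t-1)+\theta_1<m$ and the round is paid.* Then $w_1=1$ and $\hat p_1\ge1/2\ge\hat p_a$.

Let $s$ be the last unsafe round, or $0$ if there is none. There is an integer $y$ with
$$y\le m,\qquad G_1(s)\ge y,\qquad G_a(s)\le y+G_a(t_1)+1.\tag{8}$$
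If $s\le t_1$, take $y=0$. Otherwise round $s$ is unpaid and $S_1(s-1)<m$. Arm 1 is then dominant at time $s-1$, so $y=S_1(s-1)$ satisfies (8) by (1) and (4).

**Step 3: Telescoping.** For integers $j$ let $\Phi(j)=\sum_{k\ge j}u(k)$. This function is finite, nonincreasing and 1-Lipschitz.

When $G_1$ rises from $k$ to $k+1$, the weight $w_1$ is at most $u(k-D^*)$, by (1). When $G_a$ rises from $k$ to $k+1$, the weight $w_a$ is at least $u(k+\bar\theta)$. Using (8) and $\bar\theta\ge1$, we obtain
$$\sum_{t>s}w_1(t)\xi_1(t)\le\Phi(y-D^*)\le\Phi(y)+D^*,$$
$$\sum_{t>s}w_a(t)\xi_a(t)\ge\Phi(G_a(s)+\bar\theta)-\Phi(n+\bar\theta)\ge\Phi(y)-\big(G_a(t_1)+1+\bar\theta\big)-\Phi(n+1).$$
Every round after $s$ is safe, so (7) yields
$$\varepsilon\Phi(m)\le\varepsilon\Phi(y)\le h+\Phi(n+1).$$

For integers $k\ge m$ we have $\kappa^{-1}(m/k)^\alpha\le u(k)\le\kappa(m/k)^\alpha$. Comparison with integrals, and the choice of $m$, give
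$$\Phi(m)\ge\frac m{\kappa(\alpha-1)},\qquad \Phi(n+1)\le\frac{\kappa m^\alpha n^{1-\alpha}}{\alpha-1},\qquad h\le\frac{\varepsilon m}{2\kappa(\alpha-1)}.$$
Substituting gives $(n/m)^{\alpha-1}\le2\kappa^2/\varepsilon$. Since $m\le2\kappa\alpha h/\varepsilon$, it follows that $n\le\Gamma h$. ∎

### A.3 Proof of Lemma 1

Let $Q=\sum_{a\ne1}\mathbb E[T_a(T)]$. Lemmas 8 and 9 give $\mathbb E[G_a(T)]\le\Gamma\,\mathbb E[h]+4H+1$ for each rival $a$. Divide by $\mu_a$, apply (2) at times $T$ and $t_1$, and sum:
$$Q\le\Gamma\,\mathbb E[t_1]+\sum_{a\ne1}\frac{\Gamma\big(1+\bar\theta+\mathbb E[D^*]+6L/\varepsilon\big)+4H+1}{\mu_a}.\tag{9}$$

On $\mathcal S$, a paid round $t>t_1$ has $G_1(t-1)<\sum_{a\ne1}G_a(T)+D^*$, by (1) and the failure of (4). At most $\sum_{a\ne1}G_a(T)+D^*$ such rounds can therefore increase $G_1$. Each does so with conditional probability at least $\mu_1/2$. The expected number of these paid rounds is thus at most $(2/\mu_1)(\mu_1Q+\mathbb E[D^*])$. With (3), this gives
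$$\mathbb E[R_T]\le\Delta^*Q+\mathbb E[D^*],\qquad \frac{\mathbb E[B_T]}b\le\mathbb E[t_1]+2Q+\frac{2\,\mathbb E[D^*]}{\mu_1}+4H.\tag{10}$$
Since $(g+1)/g\le2$ and $L\ge\ln2$, the lemma follows from (6), (9) and (10). ∎

### A.4 Proof of Lemma 2

We have $D(t)\le\sum_{s\le t}\mathbf 1\{\max_a\tau_{a,s}>t-s\}$. These indicators are independent and their means sum to at most $d$. By Jensen's inequality,
$$e^{\lambda\mathbb E[D^*]}\le\sum_{t\le T}\mathbb E[e^{\lambda D(t)}]\le Te^{(e^\lambda-1)d}.$$
Taking $\lambda=1$ gives $\mathbb E[D^*]\le L+2d$, which is at most $(\sqrt L+\sqrt d)^2$ when $d\le L$. When $d>L$, take $\lambda=\sqrt{L/d}$ and use $e^\lambda-1\le\lambda+\lambda^2$. Finally, $\limsup_T\mathbb E[D^*]/L\le1/\lambda$ for every $\lambda>0$. ∎

## Appendix B: Proof of Theorem 5

Let $W(t)=G_1(t)-\sum_{a\ne1}G_a(t)$. The event $\mathcal S$ is determined by time $t_1$. On $\mathcal S$, each round in $(t_1,t_2]$ increases $W$ in conditional expectation by at least
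$$\mu_1(2\hat p_1(t)-1)\ge\mu_1\frac{g-1}{g+1}.$$
If $t_2>t_1$, then arm 1 is not dominant at time $t_2-1$. By (1), $W(t_2-1)<D^*$, so $W(t_2)\le D^*$. Whether or not $t_2>t_1$, we thus have $W(t_2)-W(t_1)\le D^*+\sum_{a\ne1}G_a(t_1)$ on $\mathcal S$. Taking expectations and using (2),
$$\mu_1\frac{g-1}{g+1}\,\mathbb E[(t_2-t_1)\mathbf 1_{\mathcal S}]\le\mathbb E[D^*]+\mu_1\mathbb E[t_1].$$
Lemmas 2 and 8 now give
$$\mathbb E[t_2]\le\frac{2g}{g-1}\mathbb E[t_1]+o(L)\le\frac{g+1}{g-1}\,8HL+o(L).$$
Since $B_T=bt_2$ and $g+1<2g+1$, (P2) holds for large $T$.

Up to time $t_2$, every pull is compliant or free. Lemma 8 bounds the compliant pulls of the rivals, and the expected number of free pulls is at most $\mathbb E[t_2]/(g+1)$. Hence
$$\mathbb E\Big[\sum_{t\le t_2}\Delta_{I_t}\Big]\le\sum_{a\ne1}\frac{2L}{\Delta_a}+\frac{8\Delta^*HL}{g-1}+o(L),$$
which is below the right side of (P1) for large $T$. ∎

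## Appendix C: Proofs of the Counterexamples

In both instances $\mu_1=1$, so arm 1 is never removed. An arm can be removed only when its radius $c_j$ is below 1, that is, after more than $L/2$ pulls.

### C.1 Proof of Theorem 6

Let $A_t$ be the event that exploration ends before round $t$ and $S_2(t-1)<L/8$. On $A_t$, the first $\lceil L/2\rceil$ rewards of arm 2 sum to less than $L/8$. Their expected sum is at least $L/6$, so for large $T$ we have $\mathbb P(A_t)\le1/2$ for every $t$.

Outside $A_t$, either round $t$ is paid or $p_2(t)\ge\frac12(L/(8t))^\alpha$, because $S_i(t-1)+1\le t$ for both arms. Since $\Delta_2=2/3$, every round $t\ge L/8$ satisfies
$$\mathbb E\big[\Delta_{I_t}+\mathbf 1\{t\text{ is paid}\}\big]\ge\frac16\Big(\frac L{8t}\Big)^\alpha.$$
The sum of the right side over $L/8\le t\le T$ is $(1+o(1))L/(48(\alpha-1))$. ∎

### C.2 Proof of Theorem 7

Take $\alpha\ge10$ and $K=514$. Let $\mu_1=1$ and $\mu_2=1/3$, and give the other 512 arms, the *poor* arms, mean $2^{-\alpha}$. Let $\theta_2=4$ and let all other biases be 1. Put $M=2K\lceil8L\rceil$ and $N=10M$, and assume $T>N$.

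Generate the process from independent variables as follows. Arm $a$ has the reward sequence $(Y_{a,j})_j$. In a paid round $t$, the user is free if $F_t=1$, where $F_t\sim\mathrm{Bernoulli}(1/3)$. A free user chooses arm 2 exactly when $V_t\le p_2(t)$, where $V_t$ is uniform on $[0,1]$. Let $\mathcal E$ be the event that:

- **(a)** $V_t\le1-K2^{-\alpha}$ for all $t\le N$, and $Y_{a,j}=0$ for all poor arms $a$ and all $j\le N$;
- **(b)** in each of the sequences $(F_j)$ and $(Y_{2,j})$, the mean of the first $j$ terms is at least $1/4$ for all $j\ge1$, and at most $2/5$ for all $j\ge8L$.

A random walk with positive drift stays nonnegative forever with positive probability. The upper constraints in (b) hold with probability tending to one, by the strong law of large numbers. Hence, for an absolute constant $c>0$ and all large $T$,
$$\mathbb P(\mathcal E)\ge c\,(1-K2^{-\alpha})^{2N}.\tag{11}$$
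Steps 1–3 take place on $\mathcal E$.

**Step 1: Exploration ends by time $M$.** During the first $N$ rounds, exploration pays only for arms with fewer than $8L$ pulls. Indeed, if all active arms have at least $8L$ pulls, their radii are at most $1/4$. The active rivals then have empirical means at most $2/5$, so they are all removed.

There are therefore at most $K\lceil8L\rceil=M/2$ compliant exploration rounds in this period. At least $3M/5$ of the first $M$ rounds have $F_t=0$, so $t_1<M$.

**Step 2: Arm 2 leads at time $t_1$.** We show by induction that every free user during exploration chooses arm 2. Suppose this holds through round $t\ge0$. By (b), $T_2(t)\ge t/4$ and $S_2(t)\ge t/16$.

All pulls of arm 1 so far were compliant. Just before the latest one, if there is one, each poor arm $a$ was either active, with $T_a\ge T_1$, or removed, with $T_a>L/2>T_1/16$. Summing over the 512 poor arms gives $S_1(t)\le t/32+1$.

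The poor arms have no rewards, so $S_2(t)+4\ge2(S_a(t)+1)$ for every $a\ne2$. Hence $p_2(t+1)\ge1-K2^{-\alpha}$, and (a) completes the induction.

All poor arms have been removed by time $t_1$, so $t_1>256L>32$. Consequently
$$S_2(t_1)\ge t_1/16>t_1/32+1\ge S_1(t_1).$$

**Step 3: Payment stops at a tie.** If payment continues through round $N$, then $S_1(N)\ge3N/5-M=N/2$, so arm 1 is dominant at time $N$. Thus $t_2\le N$. The poor arms still have no rewards, and $S_1-S_2$ changes by at most one per round. It follows that $S_1(t_2)=S_2(t_2)$.

**Step 4: Arm 2 takes over.** We have shown that $\mathcal E$ is contained in the event
$$\mathcal E'=\{t_2\le N\text{ and }S_2(t_2)\ge S_a(t_2)\text{ for all }a\},$$
which is determined at time $t_2$. Condition on any history up to $t_2$ in $\mathcal E'$, and let the unpaid process run forever. Put $x=S_2(t_2)+4\le N+4$.

Suppose that the first $j$ unit rewards after $t_2$ all went to arm 2. Then arm 2 has weight $(x+j)^\alpha$, and each other arm has weight at most $x^\alpha$. Since $\mu_2=1/3$ and $\sum_{a\ne2}\mu_a\le2$, the next unit reward goes to arm 2 with probability at least $(1+6(x/(x+j))^\alpha)^{-1}$. All later unit rewards therefore go to arm 2 with probability at least
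$$\exp\Big(-6\sum_{j\ge0}\Big(\frac x{x+j}\Big)^\alpha\Big)\ge\exp\Big(-6-\frac{6(N+4)}{\alpha-1}\Big).\tag{12}$$
In that case arm 1, whose reward is always 1, is never pulled again, and $\sum_{t\le T}\Delta_{I_t}\ge\frac23(T-N)$.

Combining (11), (12) and $N\le160KL+20K$ gives $\mathbb E[R_T]=\Omega(T^{1-\eta_\alpha})$, where
$$\eta_\alpha=160K\Big(\frac6{\alpha-1}-2\ln(1-K2^{-\alpha})\Big).$$
Since $\eta_\alpha\to0$ as $\alpha\to\infty$, it suffices to fix $\alpha$ with $\eta_\alpha<\eta$. ∎
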